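# Global Optimality of Alternating Minimization for Hankel Low-Rank Denoising of Clustered Exponentials

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang, Zhu, Gu, Wu, and Liu denoise seismic data by alternating minimization of a penalized Hankel low-rank (HLR) objective, and they prove that its limit points are stationary. We give conditions under which their algorithm, unchanged, converges linearly to the unique global minimizer. The signal is a sum of $R$ exponentials, with $R$ known, and the Hankel matrix is nearly square. The frequencies form sufficiently separated clusters of bounded size and width. The spectral norm of the noise matrix is at most a small fraction of the $R$th singular value of the signal matrix. This fraction depends only on the size and width of the clusters. It is independent of the rank, the signal length, the condition number, and the penalty, so the noise condition is optimal up to a constant. The proof uses a spectral-norm bound for skew-diagonal averaging on matrices of small displacement rank.**

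***Index Terms*— Alternating minimization, displacement rank, global optimality, Hankel matrix, seismic noise attenuation.**

## I. Introduction

At a fixed temporal frequency, a seismic section with $R$ linear events is a sum of $R$ exponentials in the trace index, and its Hankel matrix has rank at most $R$. Noise can therefore be attenuated by finding a low-rank (LR) Hankel matrix near the data. Wang *et al.* [1] relax this nonconvex problem with a penalty and minimize alternately over a Hankel variable and an LR variable. Their Theorem 1 states that the iterates are bounded, that consecutive Hankel iterates approach each other, and that limit points are coordinatewise minima and stationary points. It does not say whether the algorithm solves the problem, or how fast.

One line of research concerns convergence of such iterations. The Kurdyka–Łojasiewicz inequality gives convergence to a critical point for proximal alternating schemes [2] and for alternating projections with a local contraction property [3]. It does so as well for difference-of-convex iterations [4], a class that contains the Hankel iterates of [1]. A weighted penalized method is studied in [5]. Cadzow's iteration [6], which formally corresponds to an infinite penalty, converges linearly near well-behaved points [7]. In rank one it always converges, but usually not to the optimum [8].

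A second line obtains global guarantees with other algorithms. Convex envelopes yield an optimality certificate that is checked after the computation [9], and a semidefinite relaxation for rank-deficient matrices is exact at low noise [10]. Hard thresholding methods recover LR Hankel matrices from Gaussian measurements, with sample bounds that depend on the rank and the condition number [11], [12]. Closest in spirit to this paper is Gradient-MUSIC [13]. It estimates separated frequencies under a noise condition independent of their number, but it optimizes a different, one-dimensional objective.

Our first contribution is a global optimality theorem for the algorithm of [1]. For clustered frequencies, the correct rank, and noise below a fixed fraction of the smallest signal singular value, the whole sequence converges to the unique global minimizer at a rate close to $\lambda/(1+\lambda)$. One threshold serves every penalty $\lambda>0$, and the rank may be proportional to the signal length. We know of no earlier guarantee for this objective with such uniformity.

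Our second contribution is the tool that removes the dependence on the rank. Skew-diagonal averaging is a contraction in the Frobenius norm, but passing through that norm loses a factor $\sqrt R$. In the spectral norm, averaging is unbounded on infinite matrices [14]. We prove that it is bounded, uniformly in the dimension, on nearly square matrices of bounded displacement rank.

Section II describes the model. Section III states the results, and Section IV gives examples. Section V concludes. The main proofs are in the appendices.

## II. Preliminaries

Let $n$ be the signal length. As in [1], take $M=\lfloor n/2\rfloor+1$ and $N=n+1-M$. Indices start at zero. For a sequence $y$, let $\mathcal H(y)\in\mathbb C^{M\times N}$ have entries $y_{i+j}$, and let $\mathbb H$ be the space of these matrices. The Frobenius-orthogonal projector $\mathcal P$ onto $\mathbb H$ averages each skew diagonal $i+j=t$, which has
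$$w_t=\min(t+1,\,n-t)$$
entries. We write $\|\cdot\|$ for the spectral norm of a matrix and the $\ell^2$ norm of a sequence, and $\|\cdot\|_*$ for the nuclear norm. A best approximation of $H$ of rank at most $R$ in the Frobenius norm is denoted by $[H]_R$.

Put $e_\omega(t)=\exp(2\pi\mathrm i\omega t)$. The data are
$$D=S+G,\qquad S=\mathcal H(s),\qquad s=\sum_{r=1}^R a_re_{\omega_r},\tag{1}$$
where $G\in\mathbb H$ is arbitrary noise, the $a_r$ are nonzero, and the $\omega_r\in\mathbb C$ are distinct modulo $1$. Distances between frequencies are taken modulo $1$.

### A. Clustered Frequencies

We use a version of the separated-clumps model of super-resolution [15], [16].

*Definition 1:* The signal is *$(q,b,\Lambda)$-clustered* if $n\ge2\Lambda$ and its frequencies can be partitioned into groups $\gamma$ such that:

- each group has at most $q$ elements, all within $b/n$ of a real center $\theta_\gamma$;
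- distinct centers are at least $\Lambda/n$ apart.

Frequencies in one group may be arbitrarily close, and mild damping is allowed. The case $(q,b)=(1,0)$ is the usual separation condition. Since $R\le qn/\Lambda$, the Vandermonde factorization gives $\operatorname{rank}S=R<N$ whenever $\Lambda>2q$, which we always assume.

## III. Global Optimality of the HLR Iteration

### A. Role of Displacement Structure

Let $Z_K$ be the $K\times K$ cyclic shift that moves each coordinate vector to the next. The displacement rank [17] of $X\in\mathbb C^{M\times N}$ is
$$\operatorname{dr}(X)=\operatorname{rank}(Z_M^*X-XZ_N).$$
It is at most $2$ for Hankel matrices. It stays bounded under the products and inversions that occur in perturbation formulas for $[H]_R$, whatever the value of $R$. This is why the following bound is useful.

*Proposition 1:* There is an absolute constant $C$ such that every $X\in\mathbb C^{M\times N}$ satisfies
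$$\|\mathcal PX\|\le C\,(1+\operatorname{dr}(X))\,\|X\|.$$

The proof is in Appendix B.

### B. Main Result

The HLR problem is
$$\min\ \|D-H\|_F^2\quad\text{s.t. } H\in\mathbb H,\ \operatorname{rank}H\le R.\tag{2}$$
Its relaxation in [1], with penalty $\lambda>0$, is
$$\min\ f(H,L):=\|D-H\|_F^2+\lambda\|H-L\|_F^2\quad\text{s.t. } H\in\mathbb H,\ \operatorname{rank}L\le R.\tag{3}$$
Set $\alpha=\lambda/(1+\lambda)$ and $\beta=1/(1+\lambda)$.

**Algorithm 1** (Wang *et al.* [1]). Start from $H_0=D$ and $L_0=[D]_R$. For $k\ge0$, set
$$H_{k+1}=\beta D+\alpha\mathcal PL_k,\qquad L_{k+1}=[H_{k+1}]_R.$$

*Theorem 1 (Global Optimality of Algorithm 1):* For each integer $q\ge1$ and each $b\ge0$ there are $\Lambda,C,c>0$ and $\mu\in(0,1)$, depending only on $(q,b)$ and satisfying $Cc\le1/2$, with the following property. Suppose that the signal in (1) is $(q,b,\Lambda)$-clustered and
$$\nu:=\|G\|/\sigma_R(S)\le c.\tag{4}$$
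Then the following hold for every $\lambda>0$.

1) Every truncation in Algorithm 1 is unique, and for all $k\ge0$,
$$\|H_k-S\|,\ \|L_k-S\|\le C\|G\|,\qquad \|H_k-L_k\|\le C(\mu^k+\beta)\|G\|.$$

2) The whole sequence $(H_k,L_k)$ converges to a pair $(H^\star,L^\star)$, and for all $k\ge0$,
$$\|H_{k+1}-H^\star\|_F\le\|L_k-L^\star\|_F\le2\alpha^{(1-C\nu)k}\|L_0-L^\star\|_F.$$

3) The limit is the unique global minimizer of (3). Every feasible pair $(H^\star+X,L^\star+Y)$ satisfies
$$f(H^\star+X,L^\star+Y)-f(H^\star,L^\star)\ge(1-C\nu)\big(\|X\|_F^2+\lambda\|X-Y\|_F^2\big).\tag{5}$$
Moreover, (2) has a unique solution, and $H^\star$ tends to it as $\lambda\to\infty$.

The proof is in Appendix A. In particular, $\lceil2(1+\lambda)\log(2/\epsilon)\rceil$ iterations reduce the initial distance to $L^\star$ by a factor $\epsilon$, whatever the rank and the dynamic range. If $D$ is real, so are the iterates, and the limit also solves the real problem.

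Unlike [1, Theorem 1], our theorem has hypotheses on the data. Section IV-C shows that its conclusions cannot hold for all data.

## IV. Examples

### A. Arbitrary Linear Events

If the constants may depend on $R$, no separation is needed.

*Corollary 1:* For each $R$ there is $n_R$ such that Theorem 1 holds, with $C,c,\mu$ depending only on $R$, for all $n\ge n_R$ and all signals (1) with real frequencies.

*Proof:* Let $\Lambda(q,b)$ be the constant of Theorem 1. Put $b_0=0$, $b_{j+1}=b_j+\Lambda(R,b_j)$, and $n_R=2\max_{j<R}\Lambda(R,b_j)$. Start with singleton groups centered at the frequencies. At stage $j$, every frequency is within $b_j/n$ of its center. If two centers are closer than $\Lambda(R,b_j)/n$, merge their groups, keep one of the two centers, and pass to stage $j+1$. The process stops at some $j<R$, where the signal is $(R,b_j,\Lambda(R,b_j))$-clustered. Take the worst constants over these $R$ cases, and decrease $c$ if necessary. ∎

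### B. Separated Events in White Noise

*Corollary 2:* There are absolute constants $\Lambda,C'$ with the following property. Suppose that the signal is $(1,0,\Lambda)$-clustered, that the noise samples are independent $\mathcal{CN}(0,\varsigma^2)$ variables, and that
$$\min_r|a_r|\ge C'\varsigma\sqrt{(\log n)/n}.$$
Then, with probability at least $1-1/n$, the conclusions of Theorem 1 hold for all $\lambda>0$ simultaneously.

*Proof:* Up to a column permutation, $G$ is a submatrix of the circulant matrix of the noise. Hence $\|G\|$ is at most the largest modulus of $n$ discrete Fourier coefficients, each distributed as $\mathcal{CN}(0,n\varsigma^2)$. A union bound gives $\|G\|\le\varsigma\sqrt{2n\log n}$ with the stated probability. By (13) in Appendix C, $\sigma_R(S)\ge n\min_r|a_r|/4$ for large $\Lambda$. So (4) holds if $C'$ is large. ∎

Here $R$ may be as large as $\lfloor n/\Lambda\rfloor$.

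### C. Sharpness of the Noise Level

Let $n=2M-1$ and $1\le R<M$. Let $D=J$, the matrix with ones on the main skew diagonal and zeros elsewhere. Then
$$J=\sum_{l=0}^{M-1}\frac{e_{l/M}(1)}{M}\,\mathcal H(e_{l/M})$$
is a singular value decomposition with all singular values equal to $1$. Let $S$ be the sum of any $R$ terms. For large $M$ these can be chosen $(1,0,\Lambda)$-clustered, for any given $\Lambda$. We have $\nu=1$.

For every feasible pair, $f(H,L)\ge\alpha\|D-L\|_F^2\ge\alpha(M-R)$. Equality holds at $(\beta D+\alpha S,S)$ for every choice of the $R$ terms, so the minimizer is not unique.

Algorithm 1 can also fail, through its choices among ties. If $H_k=h_kJ$, we may form $L_k$ by keeping any $R$ nonzero entries. Then $H_{k+1}=h_{k+1}J$ with $h_{k+1}=\beta+\alpha h_kR/M$, so $h_k\to h\in(0,1)$. The objective tends to at least $\alpha(M-R+R(1-h)^2)$, which exceeds the minimum. If the retained entries alternate, $L_k$ diverges.

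Thus, for every $R$ and $\lambda$, the constant $c$ in (4) must be less than $1$.

## V. Conclusion

For clustered frequencies and the correct rank, the HLR iteration finds the global minimizer up to a noise level that is optimal within a constant factor, uniformly in the rank and the penalty. We have not computed the constants, and some of them come from compactness. Block Hankel matrices and an overestimated rank are not covered. We also do not know whether the threshold in Corollary 1 must depend on $R$.

## Appendix A
## Proof of Theorem 1

We begin with definitions and auxiliary results. The letter $C$ denotes constants that depend only on $(q,b)$ and may change from line to line. By scaling, assume $\sigma_R(S)=1$. The case $G=0$ is immediate, so let $\nu>0$.

*Definition 2:* Let $S^+$ be the pseudoinverse, $\Pi=SS^+$, and $\Pi'=S^+S$.

- The orthogonal projector onto the tangent space $\mathbb T$ of the rank-$R$ matrices at $S$ is $\mathcal P_{\mathbb T}X=X-(I-\Pi)X(I-\Pi')$.
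- The operator $\mathcal A$ is the restriction of $\mathcal P\mathcal P_{\mathbb T}$ to $\mathbb H$.
- The space $\mathbb W$ is $\mathcal H(\operatorname{span}\{e_{\omega_r},te_{\omega_r}:r\le R\})$, and $\mathcal Q$ is the orthogonal projector of $\mathbb H$ onto $\mathbb W$.
- The residual is $E(H)=H-[H]_R$.

Writing $t=i+j$ shows that $\mathbb W\subset\mathbb T$. The operator $\mathcal A$ is self-adjoint and fixes each element of $\mathbb W$, so $\mathcal A\mathcal Q=\mathcal Q\mathcal A=\mathcal Q$.

For matrices on $\mathbb C^M\oplus\mathbb C^N$, put $\operatorname{dr}(X)=\operatorname{rank}(\Omega X-X\Omega)$ with $\Omega=\operatorname{diag}(Z_M^*,Z_N)$. Apply this to a single block by padding with zeros. This extends the definition in Section III-A. The displacement rank of a sum or product is at most the sum of the displacement ranks. Taking an adjoint, an inverse, a block, or a limit does not increase it. Since $S^+=\lim_{\tau\downarrow0}(S^*S+\tau I)^{-1}S^*$, we obtain
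$$\operatorname{dr}(S^+)\le6,\qquad\operatorname{dr}(\Pi),\ \operatorname{dr}(\Pi')\le8.\tag{6}$$

*Proposition 2:* For each $(q,b)$ there is $\Lambda$ such that, for every $(q,b,\Lambda)$-clustered signal and every $Y\in\mathbb H$,
$$\|\mathcal QY\|+\sum_{k\ge0}\|\mathcal A^k(I-\mathcal Q)Y\|\le C\|Y\|.$$

This is proved in Appendix C. We fix this $\Lambda$. The next lemma is a standard consequence of the Eckart–Young theorem, related to the certificate in [9].

*Lemma 1:* Let $0<\tau<1$, $\sigma_R(H)>0$, and $\sigma_{R+1}(H)\le\tau\sigma_R(H)$. If $\operatorname{rank}L\le R$, then
$$2\operatorname{Re}\langle E(H),L-[H]_R\rangle\le\tau\|L-[H]_R\|_F^2.\tag{7}$$
If $H'$ satisfies the same hypotheses, then $\|[H]_R-[H']_R\|_F\le(1-\tau)^{-1}\|H-H'\|_F$.

*Proof:* The matrix $[H]_R$ is a best rank-$R$ approximation of $[H]_R+E(H)/\tau$. Comparing it with $L$ and expanding gives (7). Adding (7) for $(H,[H']_R)$ and for $(H',[H]_R)$ gives
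$$\operatorname{Re}\langle H-H',[H]_R-[H']_R\rangle\ge(1-\tau)\|[H]_R-[H']_R\|_F^2.$$
Now apply the Cauchy–Schwarz inequality. ∎

*Lemma 2:* If $H,H'\in\mathbb H$ are within spectral distance $\rho\le1/4$ of $S$, then
$$\|\mathcal PE(H)-\mathcal PE(H')-(I-\mathcal A)(H-H')\|\le C\rho\|H-H'\|.$$

*Proof:* Let $\widetilde H=\begin{pmatrix}0&H\\H^*&0\end{pmatrix}$ and $\mathcal R_H=(z-\widetilde H)^{-1}$. On $|z|=1/2$, Weyl's inequality gives $\|\mathcal R_H\|\le4$. Also $\operatorname{dr}(\mathcal R_H)\le4$. The matrix $E(H)$ is the upper right block of $\frac1{2\pi\mathrm i}\oint z\mathcal R_H\,dz$. With $X=H-H'$, the difference $E(H)-E(H')$ is therefore that block of
$$\frac1{2\pi\mathrm i}\oint_{|z|=1/2}z\,\mathcal R_H\widetilde X\mathcal R_{H'}\,dz.$$
The only pole of $\mathcal R_S$ inside the circle is a simple pole at $0$, with residue $\operatorname{diag}(I-\Pi,I-\Pi')$. Replacing both resolvents by $\mathcal R_S$ thus produces the block $(I-\Pi)X(I-\Pi')$, whose image under $\mathcal P$ is $(I-\mathcal A)X$. By the resolvent identity, this replacement changes the integrand by a matrix of norm at most $C\rho\|X\|$. That matrix has displacement rank at most $24$. Apply Proposition 1 under the integral. ∎

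*Lemma 3:* There are $\rho_0=\rho_0(q,b)>0$ and a map $\xi:\{W\in\mathbb W:\|W\|<\rho_0\}\to\ker\mathcal Q$ such that $S+W+\xi(W)$ has rank $R$. For $\|W\|,\|W'\|\le\rho\le\rho_0/3$,
$$\|\xi(W)\|\le C\rho^2,\qquad\|\xi(W)-\xi(W')\|\le C\rho\|W-W'\|.$$

*Proof:* For $X\in\mathbb H$ with $\|X\|<1/2$, the Schur complement
$$\Sigma(X)=(I-\Pi)X(I+S^+X)^{-1}(I-\Pi')$$
satisfies $\operatorname{rank}(S+X)=R+\operatorname{rank}\Sigma(X)$. We have $\mathcal P\Sigma(X)=(I-\mathcal A)X-\Psi(X)$, where
$$\Psi(X)=\mathcal P\big[(I-\Pi)XS^+X(I+S^+X)^{-1}(I-\Pi')\big].$$
The bracket is orthogonal to $\mathbb T$, so $\Psi(X)\in\ker\mathcal Q$. Proposition 1 and (6) give $\|\Psi(X)\|\le C\|X\|^2$. Since $\Psi$ is holomorphic, Cauchy's estimate shows that it is $C\rho$-Lipschitz on the ball of radius $\rho\le1/6$.

By Proposition 2, the inverse of $I-\mathcal A$ on $\ker\mathcal Q$ is bounded by $C$. For small $\rho_0$ and $\|W\|<\rho_0$, the map
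$$Y\mapsto(I-\mathcal A)^{-1}\Psi(W+Y)$$
therefore sends the closed $\rho_0$-ball of $\ker\mathcal Q$ into itself and is $\frac12$-Lipschitz. Its fixed point $\xi(W)$ is the only solution of $\mathcal P\Sigma(W+Y)=0$ in that ball. Iterating from $Y=0$ shows that $\xi$ is holomorphic and that $\|\xi(W)\|\le C\|W\|^2$. Cauchy's estimate gives the Lipschitz bound.

It remains to prove that $\Sigma(W+\xi(W))=0$. Vary the complex parameters $(a_r,\omega_r)$ slightly to obtain rank-$R$ Hankel matrices $S'$. Since all $a_r\ne0$, the map from these parameters to $\mathcal Q(S'-S)\in\mathbb W$ has a surjective differential. Its image thus contains a neighborhood of $0$. For $W=\mathcal Q(S'-S)$ with $S'$ close to $S$, uniqueness gives $S'-S=W+\xi(W)$. So the holomorphic function $\Sigma(W+\xi(W))$ vanishes near $0$, and hence on the whole ball. ∎

### A. Proof of Part 1)

On $\ker\mathcal Q$ define the norm $|Y|=\sum_{k\ge0}\|\mathcal A^kY\|$. Then
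$$\|Y\|\le|Y|\le C\|Y\|,\qquad|\mathcal AY|=|Y|-\|Y\|.$$
Put $W_k=\mathcal Q(H_k-S)$. Whenever $\|W_k\|<\rho_0$, define $Y_k\in\ker\mathcal Q$ by
$$H_k=S+W_k+\xi(W_k)+Y_k,$$
and let $V_k=\|W_k\|+|Y_k|$. For small $c$ we have $V_0\le C_0\nu$, with $C_0=C_0(q,b)\ge1$.

Suppose that $V_k\le\rho$, where $\rho\ge\nu$ is sufficiently small in terms of $(q,b)$. Apply Lemma 2 to $H_k$ and $H'=H_k-Y_k$. Both are within $C\rho$ of $S$, and $E(H')=0$ by Lemma 3. Since $\mathcal PL_k=H_k-\mathcal PE(H_k)$, we get
$$H_{k+1}-S=\beta G+\alpha\big(W_k+\xi(W_k)+\mathcal AY_k+\eta_k\big),\qquad\|\eta_k\|\le C\rho\|Y_k\|.$$
Hence $W_{k+1}=\beta\mathcal QG+\alpha W_k+\alpha\mathcal Q\eta_k$. In particular,
$$\|W_{k+1}\|\le C\rho,\qquad\|W_{k+1}-W_k\|\le C\beta\rho+C\alpha\rho\|Y_k\|.$$
So $Y_{k+1}$ is defined, and
$$Y_{k+1}=\alpha\mathcal AY_k+(I-\mathcal Q)(\beta G+\alpha\eta_k)+\xi(W_k)-\xi(W_{k+1})-\beta\xi(W_k).$$
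Lemma 3 now yields
$$\begin{aligned}\|W_{k+1}\|&\le\alpha\|W_k\|+C_1\beta(\nu+\rho^2)+C_1\alpha\rho\|Y_k\|,\\ |Y_{k+1}|&\le\alpha(|Y_k|-\|Y_k\|)+C_1\beta(\nu+\rho^2)+C_1\alpha\rho\|Y_k\|,\end{aligned}\tag{8}$$
where $C_1$ depends only on $(q,b)$.

Take $\rho=\max(C_0,4C_1)\nu$. Choose $c$ so small that the preceding smallness conditions hold, $\rho^2\le\nu$, and $2C_1\rho\le1$. Adding the inequalities (8) gives
$$V_{k+1}\le\alpha V_k+4C_1\beta\nu\le\rho.$$
By induction, $V_k\le\rho$ for all $k$, and so $\|H_k-S\|\le C\nu$.

The second inequality in (8) also gives
$$|Y_{k+1}|\le|Y_k|-\tfrac12\|Y_k\|+2C_1\beta\nu\le\mu|Y_k|+2C_1\beta\nu$$
for some $\mu=\mu(q,b)\in(0,1)$. Since $H_k-Y_k$ has rank $R$,
$$\|H_k-L_k\|=\sigma_{R+1}(H_k)\le\|Y_k\|\le C\nu(\mu^k+\beta).$$
The bound on $L_k-S$ follows. For small $c$ we have $\sigma_R(H_k)\ge1/2>\sigma_{R+1}(H_k)$, so the truncations are unique.

### B. Proof of Part 2)

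By part 1), for small $c$,
$$\sigma_{R+1}(H_k)/\sigma_R(H_k)\le\tau_k:=C_2\nu(\mu^k+\beta)\le1/2.$$
The $\tau_k$ decrease. For $j\ge k\ge1$, Lemma 1 therefore gives
$$\|L_k-L_j\|_F\le e^{2\tau_k}\|H_k-H_j\|_F\le\alpha e^{2\tau_k}\|L_{k-1}-L_{j-1}\|_F.$$
Decrease $c$ so that $\exp(2C_2c/(1-\mu))\le2$ and $4C_2c\le1$. Iterating and using $\beta\le\log(1/\alpha)$, we obtain
$$\|L_k-L_j\|_F\le2\alpha^{(1-2C_2\nu)k}\|L_0-L_{j-k}\|_F.$$
The last norm is bounded by part 1), so $(L_k)$ is a Cauchy sequence. Let $L^\star$ be its limit and let $j\to\infty$. With $H^\star=\beta D+\alpha\mathcal PL^\star$, we have $H_{k+1}-H^\star=\alpha\mathcal P(L_k-L^\star)$. This proves both inequalities.

### C. Proof of Part 3)

Passing to the limit gives $L^\star=[H^\star]_R$, and (7) holds at $H^\star$ with $\tau=C_2\nu\beta$. The equation for $H^\star$ reads $H^\star-D+\lambda\mathcal PE(H^\star)=0$. Put
$$\Gamma=\|X\|_F^2+\lambda\|X-Y\|_F^2.$$
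Minimizing over all matrices $X$ shows that $\Gamma\ge\alpha\|Y\|_F^2$. When we expand $f$, the terms linear in $X\in\mathbb H$ cancel. By (7) and $\lambda\beta=\alpha$,
$$\begin{aligned}f(H^\star+X,L^\star+Y)-f(H^\star,L^\star)&=\Gamma-2\lambda\operatorname{Re}\langle E(H^\star),Y\rangle\\&\ge\Gamma-C_2\nu\alpha\|Y\|_F^2\ge(1-C_2\nu)\Gamma.\end{aligned}$$
This proves (5). Uniqueness follows because $\Gamma=0$ only if $X=Y=0$.

If $H$ is feasible for (2), then (5) applied to the pair $(H,H)$ gives
$$\|D-H\|_F^2\ge\|D-H^\star\|_F^2+\tfrac12\|H-H^\star\|_F^2.\tag{9}$$
By part 1), $H^\star$ is bounded uniformly in $\lambda$, and $\sigma_{R+1}(H^\star)\le C\nu\beta$. Every limit point as $\lambda\to\infty$ is thus feasible for (2) and satisfies (9). It is therefore the unique solution of (2).

Finally, take the largest of the constants $C$ and decrease $c$ so that $Cc\le1/2$. ∎

## Appendix B
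## Proof of Proposition 1

Constants in this appendix are absolute. We use two classical facts about Hardy spaces of the unit disk.

- **(F1)** If $u,v\in H^2$, $F'=u'v$, and $F(0)=0$, then $\|F\|_{H^1}\le C\|u\|_{H^2}\|v\|_{H^2}$. This is Calderón's estimate [18]; see [19] for the disk.
- **(F2)** Let $F$ be a polynomial with $F(0)=0$. Suppose that $\|F\circ\phi-F(\phi(0))\|_{H^1}\le1$ for every disk automorphism $\phi$. Then some $\psi$ on the circle with $\|\psi\|_\infty\le C$ has the same Fourier coefficients of nonnegative index as $F$. This combines the conformally invariant description of BMO with Fefferman's theorem [20, Ch. VI].

Let $\|X\|=1$ and $d=\operatorname{dr}(X)+4$. Identify a matrix with its generating function $X(z,\zeta)=\sum X_{ij}z^i\zeta^j$. Outside two rows and two columns, the coefficient matrix of $(z-\zeta)X(z,\zeta)$ is, up to sign, a submatrix of $Z_M^*X-XZ_N$. So this function is a sum of at most $d$ products of a polynomial in $z$ and a polynomial in $\zeta$.

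For a disk automorphism $\phi$, fix a branch of $\sqrt{\phi'}$ and put
$$X_\phi(z,\zeta)=\sqrt{\phi'(z)}\sqrt{\phi'(\zeta)}\,X(\phi(z),\phi(\zeta)).$$
The map $u\mapsto\sqrt{\phi'}\,(u\circ\phi)$ is unitary on $H^2$, so the coefficient matrix of $X_\phi$ has norm $1$. The identity $\phi(z)-\phi(\zeta)=\sqrt{\phi'(z)}\sqrt{\phi'(\zeta)}\,(z-\zeta)$ gives
$$(z-\zeta)X_\phi(z,\zeta)=(\phi(z)-\phi(\zeta))\,X(\phi(z),\phi(\zeta)).$$
The left side shows that this function has a coefficient matrix of norm at most $2$. The right side shows that its rank is at most $d$. A singular value decomposition yields
$$(z-\zeta)X_\phi(z,\zeta)=\sum_{l=1}^du_l(z)v_l(\zeta),\qquad\|u_l\|_{H^2}\|v_l\|_{H^2}\le2.$$
Differentiating in $z$ and setting $\zeta=z$ gives $X_\phi(z,z)=\sum_lu_l'(z)v_l(z)$.

Let $g_t=\sum_{i+j=t}X_{ij}$ and $F(z)=\sum_tg_tz^{t+1}/(t+1)$. Then $(F\circ\phi)'(z)=X_\phi(z,z)$. By (F1), $\|F\circ\phi-F(\phi(0))\|_{H^1}\le Cd$ for every $\phi$. By (F2), the numbers $g_t/(t+1)$ are consecutive Fourier coefficients of a function bounded by $Cd$. Their Hankel matrix therefore has norm at most $Cd$.

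Reversing the rows and columns of $X$ preserves its norm and displacement rank. Hence the same bound holds for the sequence $g_t/(n-t)$.

The sequence generating $\mathcal PX$ is
$$\frac{g_t}{w_t}=\Big(\frac{g_t}{t+1}+\frac{g_t}{n-t}\Big)\Big(1-\frac{w_t}{n+1}\Big).$$
Multiplying a sequence by $e_\omega$ preserves the norm of its Hankel matrix. The sequence $w$ is the convolution of the indicators of $[0,M)$ and $[0,N)$, so its Fourier transform has $L^1$ norm at most $\sqrt{MN}\le(n+1)/2$. The last factor thus increases the norm by a factor of at most $3/2$. ∎

## Appendix C
## Proof of Proposition 2

We show that $\mathcal A$ acts almost independently on the clusters and has a uniform spectral gap on each. Here $C$ is independent of $\Lambda$. The letter $\varepsilon$ denotes positive quantities that depend only on $(q,b,\Lambda)$ and tend to zero as $\Lambda\to\infty$. We take $\Lambda$, and hence $n$, large. Put
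$$\Delta=\Lambda/n,\qquad\delta=\sqrt\Lambda/n\le\Delta/4.$$
Write $\hat y(\omega)=\sum_ty_te_{-\omega}(t)$, and call its support in $\mathbb R/\mathbb Z$ the spectrum of $y$. We use three published facts, in which $I$ is an interval of integers.

- **(F3)** The large sieve [21]: for $\Delta$-separated $\theta_\gamma$, we have $\sum_{t\in I}|\sum_\gamma c_\gamma e_{\theta_\gamma}(t)|^2\le(|I|+1/\Delta)\sum_\gamma|c_\gamma|^2$.
- **(F4)** Selberg's majorant [21]: for $0<\eta\le1/2$ there is $F\ge1_I$ on $\mathbb Z$ with $\sum_tF(t)\le|I|+1/\eta$ and $\hat F(\omega)=0$ whenever $\operatorname{dist}(\omega,\mathbb Z)\ge\eta$.
- **(F5)** The finite Nehari theorem [22] (see also [23]): the sequence of any $Y\in\mathbb H$ extends to $y\in\ell^2(\mathbb Z)$ with $\|\hat y\|_\infty\le C\|Y\|$.

Fact (F5) is usually stated for square Toeplitz matrices, which become Hankel on reversing the columns. If $M=N+1$, extend the leading square block and then correct the one remaining coefficient, at a cost of at most $C\|Y\|$.

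Let $\Pi_\gamma,\Pi'_\gamma,\mathbb T_\gamma,\mathbb W_\gamma$ be the objects of Definition 2 formed from the terms of $s$ in group $\gamma$ alone. Let $\mathcal P_\gamma$ project onto $\mathbb T_\gamma$, and put
$$\ell(Y)=\max_\gamma\|\mathcal P_\gamma Y\|_F\le\sqrt{2q}\,\|Y\|.$$

### A. Localization in Frequency

Let $\mathcal E_\gamma=\operatorname{span}\{e_{\omega_r},te_{\omega_r}:r\in\gamma\}$. For $K\in\{M,N\}$, let $\mathcal E_\gamma^K$ consist of these sequences restricted to $[0,K)$ and extended by zero.

Every element of $\mathcal E_\gamma$ has the form $n^{-1/2}e_{\theta_\gamma}(t)\varphi(t/n)$, where
$$p_\gamma(\partial)^2\varphi=0,\qquad p_\gamma(z)=\prod_{r\in\gamma}\big(z-2\pi\mathrm in(\omega_r-\theta_\gamma)\big).$$
We choose the representatives $\omega_r$ so that the roots have modulus at most $2\pi b$.

Normalize so that $\max_{l<2|\gamma|}|\varphi^{(l)}(0)|=1$. The differential equation gives $|\varphi^{(l)}(0)|\le C^{l+1}$ for all $l$. Solutions depend continuously on the roots and the initial values, and a nonzero solution cannot vanish on an interval. By compactness, $\int_0^{1/2}|\varphi|^2\ge1/C$. Since $K\ge n/2$ and $n$ is large, comparison with a Riemann sum gives $n^{-1}\sum_{t<K}|\varphi(t/n)|^2\ge1/C$. Thus every $x\in\mathcal E_\gamma^K$ can be written as
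$$x=n^{-1/2}e_{\theta_\gamma}\sum_{l\ge0}c_l\pi_l,\qquad\pi_l(t)=(t/n)^l1_{[0,K)}(t),\qquad|c_l|\le\frac{C^{l+1}}{l!}\|x\|.\tag{10}$$

Let $\kappa(h)=\delta\big(\frac{\sin\pi\delta h}{\pi\delta h}\big)^2$ for $h\in\mathbb Z$. This kernel is nonnegative, has sum $1$ and spectrum $[-\delta,\delta]$, and satisfies $\sum_h\kappa(h)|h|^{1/2}\le C\delta^{-1/2}$. Let $\Phi_\gamma$ be convolution with $\kappa e_{\theta_\gamma}$.

*Lemma 4:* For all $x_\gamma\in\mathcal E_\gamma^K$,
$$\Big\|\sum_\gamma(x_\gamma-\Phi_\gamma x_\gamma)\Big\|\le\varepsilon\Big(\sum_\gamma\|x_\gamma\|^2\Big)^{1/2}.\tag{11}$$

*Proof:* By (10), the sum on the left equals
$$n^{-1/2}\sum_{l,h}\kappa(h)\,\big(\pi_l-\pi_l(\cdot-h)\big)\sum_\gamma c_{\gamma,l}\,e_{\theta_\gamma}.\tag{12}$$
Where the two windows overlap, $|\pi_l-\pi_l(\cdot-h)|\le l\sqrt{|h|/n}$. Elsewhere this difference is bounded by $1$ and supported on two intervals of length at most $|h|$. By (F3), the $(l,h)$ term of (12), including the factor $n^{-1/2}$, has norm at most
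$$C\kappa(h)(l+1)\Big(\frac{|h|}n+\frac1\Lambda\Big)^{1/2}\Big(\sum_\gamma|c_{\gamma,l}|^2\Big)^{1/2}.$$
Summing over $h$ and $l$ gives (11) with $\varepsilon=C\Lambda^{-1/4}$. ∎

The sequences $\Phi_\gamma x_\gamma$ have disjoint spectra, so they are orthogonal. Let $O$ be the concatenation of orthonormal bases of the spaces $\mathcal E_\gamma^K$, or of subspaces of them. Applying (11) to the whole family and to each member gives
$$\|O^*O-I\|\le\varepsilon,\qquad\text{and hence}\qquad\Big\|\Pi-\sum_\gamma\Pi_\gamma\Big\|\le\varepsilon.\tag{13}$$
Near-orthogonality of cluster subspaces was observed in [16].

*Lemma 5:* Every $Y\in\mathbb H$ satisfies $\|\mathcal AY\|\le C\ell(Y)+\varepsilon\|Y\|$. In particular, $\|\mathcal AY\|\le C\|Y\|$.

*Proof:* Let $\|Y\|=1$ and extend its sequence by (F5). For $x\in\ell^2(\mathbb Z)$ define $(\mathcal Yx)_i=\sum_jy_{i+j}\bar x_j$. The Fourier transform of $\mathcal Yx$ is $\hat y\,\overline{\hat x}$. So $\mathcal Y$ has norm at most $C$ and does not enlarge spectra.

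A unit vector in the range of $\Pi'$ has the form $\bar x$, where $x=\sum x_\gamma$ and $\bar x_\gamma$ lies in the range of $\Pi'_\gamma$. Then $x_\gamma\in\mathcal E_\gamma^N$, and $\sum\|x_\gamma\|^2\le2$ by (13). Put $z_\gamma=\mathcal Y\Phi_\gamma x_\gamma$ and $I=[0,M)$. Lemma 4 and the identity $Y\bar x_\gamma=(\mathcal P_\gamma Y)\bar x_\gamma$ give
$$\|Y\bar x\|\le\Big\|1_I\sum_\gamma z_\gamma\Big\|+\varepsilon,\qquad\|1_Iz_\gamma\|\le(\ell(Y)+\varepsilon)\|x_\gamma\|.$$
The spectra of the $z_\gamma$ have length at most $2\delta$ and are at least $\Delta/2$ apart. In particular, $\|z_\gamma\|_\infty^2\le C\delta\|x_\gamma\|^2$. Take $F$ from (F4) with $\eta=\Delta/2$. The cross terms in $\sum_tF|\sum_\gamma z_\gamma|^2$ vanish, so
$$\Big\|1_I\sum_\gamma z_\gamma\Big\|^2\le\sum_\gamma\Big(\|1_Iz_\gamma\|^2+\frac2\Delta\|z_\gamma\|_\infty^2\Big)\le2(\ell(Y)+\varepsilon)^2+\frac{C}{\sqrt\Lambda}.$$
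Thus $\|Y\Pi'\|\le C\ell(Y)+\varepsilon$. Transposition gives the same bound for $\Pi Y$, and hence for $\mathcal P_{\mathbb T}Y=\Pi Y+(I-\Pi)Y\Pi'$. By (6), this matrix has bounded displacement rank. Apply Proposition 1. ∎

### B. Reduction to One Cluster

Fix $\gamma$ and put $\mathcal B_\gamma=\mathcal P_\gamma\mathcal P\mathcal P_\gamma$. Multiplying matrix entries by $e_{-\theta_\gamma}(i+j)$ preserves singular values and commutes with $\mathcal P$. In this subsection we may therefore assume $\theta_\gamma=0$.

Let $X\in\mathbb T_\gamma$ with $\|X\|_F=1$. Then $X=\Pi_\gamma X+(I-\Pi_\gamma)X\Pi'_\gamma$ is a sum of at most $2q$ products $uv^{\mathrm T}$ with $\|u\|,\|v\|\le1$. In each product, one factor lies in the span of the restricted $e_{\omega_r}$, $r\in\gamma$. By (10), that factor has supremum and total variation at most $Cn^{-1/2}$. The skew-diagonal sums $g_t$ of $X$ are sums of the convolutions $u*v$. With $\nabla$ the first difference on $\mathbb Z$, the Cauchy–Schwarz and Young inequalities give
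$$|g_t|\le C\sqrt{w_t/n},\qquad\|\nabla g\|\le Cn^{-1/2}.\tag{14}$$
Here $g$ and $w$ are extended by zero.

*Lemma 6:* Every $Y\in\mathbb H$ satisfies $\|\mathcal P_\gamma\mathcal AY-\mathcal B_\gamma Y\|_F\le\varepsilon\|Y\|$.

*Proof:* The inner product of this difference with $X$ as above is $\langle Y,(\mathcal P_{\mathbb T}-\mathcal P_\gamma)\mathcal PX\rangle$. For any matrix $U$,
$$(\mathcal P_{\mathbb T}-\mathcal P_\gamma)U=(\Pi-\Pi_\gamma)U(I-\Pi'_\gamma)+(I-\Pi)U(\Pi'-\Pi'_\gamma).$$
By symmetry under transposition, it suffices to prove that $\|(\Pi-\Pi_\gamma)\mathcal PX\|_*\le\varepsilon$.

Write $e_\omega^K$ for the restriction of $e_\omega$ to $[0,K)$. We first claim that
$$\|(\Pi-\Pi_\gamma)e_\omega^M\|\le\varepsilon\sqrt n\qquad(|\omega|\le\Delta/4).\tag{15}$$
By (13), it suffices to bound the inner product of $e_\omega^M$ with $\sum_{\gamma'\ne\gamma}x_{\gamma'}$, where $x_{\gamma'}\in\mathcal E_{\gamma'}^M$ and $\sum\|x_{\gamma'}\|^2=1$. Replacing each $x_{\gamma'}$ by $\Phi_{\gamma'}x_{\gamma'}$ costs at most $\varepsilon\sqrt n$. The new sum has norm at most $1$, and its spectrum is at distance at least $\Delta/2$ from $\omega$. On that set, the Fourier transform of $e_\omega^M$ has $L^2$ norm at most $C\Delta^{-1/2}=C\sqrt{n/\Lambda}$. This proves (15).

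Let $\chi$ be the piecewise linear tent supported on $[1/2,2]$ with peak $\chi(1)=1$. For $m=1,2,4,\ldots$ with $m<2N$, put
$$y^{(m)}_t=\chi(w_t/m)\,g_t/w_t\qquad(0\le t<n),$$
extended by zero. Then $\mathcal PX=\sum_m\mathcal H(y^{(m)})$. The sequence $y^{(m)}$ is supported on at most $4m$ points, where $m/2<w_t<2m$. The function $w\mapsto\chi(w/m)/w$ is bounded by $C/m$ and is $C/m^2$-Lipschitz. So (14) gives
$$\|y^{(m)}\|\le Cn^{-1/2},\qquad\|\nabla y^{(m)}\|\le Cm^{-1}n^{-1/2}.$$
For any $y\in\ell^2$ and $0<\eta\le1/2$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\int_{|\omega|\le\eta}|\hat y|\le\sqrt{2\eta}\,\|y\|,\qquad\int_{\eta<|\omega|\le1/2}|\hat y|\le C\eta^{-1/2}\|\nabla y\|.$$
Taking $\eta=1/(2m)$ and then $\eta=\Delta/4$, we obtain
$$\int|\hat y^{(m)}|\le\frac C{\sqrt{mn}},\qquad\int_{|\omega|>\Delta/4}|\hat y^{(m)}|\le\frac C{m\sqrt\Lambda}.$$

Now use $\mathcal H(y^{(m)})=\int\hat y^{(m)}(\omega)\,e_\omega^M(e_\omega^N)^{\mathrm T}d\omega$ in two ways. This matrix has at most $4m$ nonzero rows and $4m$ nonzero columns. Restricting the integrand to them gives $\|\mathcal H(y^{(m)})\|_*\le C\sqrt{m/n}$. Splitting the integral at $|\omega|=\Delta/4$ and using (15) gives
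$$\|(\Pi-\Pi_\gamma)\mathcal H(y^{(m)})\|_*\le\varepsilon\sqrt{\frac nm}+\frac{Cn}{m\sqrt\Lambda}\le\frac{\varepsilon n}m.$$
The dyadic sum of $\min(C\sqrt{m/n},\,\varepsilon n/m)$ is at most $C\varepsilon^{1/3}$, which proves the lemma. ∎

*Lemma 7:* There is $\mu_0=\mu_0(q,b)<1$ such that, for $n$ large in terms of $(q,b)$, every $X\in\mathbb T_\gamma$ orthogonal to $\mathbb W_\gamma$ satisfies $\|\mathcal B_\gamma X\|_F\le\mu_0\|X\|_F$.

*Proof:* The operator $\mathcal B_\gamma$ is self-adjoint with spectrum in $[0,1]$. It is the identity on $\mathbb W_\gamma$, which has dimension $2|\gamma|$. Suppose that the lemma fails. Then there is a sequence of clusters of a fixed size $d$, with $n\to\infty$, each having $2d+1$ orthonormal matrices $X\in\mathbb T_\gamma$ with $\|X-\mathcal PX\|_F\to0$. Passing to a subsequence, $p_\gamma$ converges to a monic polynomial $p$ of degree $d$.

Identify each $X$ with the function equal to $nX_{ij}$ on $[\frac in,\frac{i+1}n)\times[\frac jn,\frac{j+1}n)$ and zero elsewhere. This is an isometry into $L^2(\mathbb R^2)$. The function for $\mathcal PX$ has values $g_t/(w_t/n)$.

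By (14), $g$ is bounded and $|g_t-g_{t'}|\le C\sqrt{|t-t'|/n}$. Also, the skew diagonals with $w_t\le\tau n$ contribute at most $C\tau$ to $\|\mathcal PX\|_F^2$. The Arzelà–Ascoli theorem therefore gives a subsequence along which $\mathcal PX$, and hence $X$, converges in $L^2$. The limit is supported on the square $[0,\frac12]^2$ and has the form $y(t_1+t_2)$ there, with $y$ continuous on $(0,1)$. Doing this for all $2d+1$ matrices gives $2d+1$ orthonormal limits.

Now consider the products $uv^{\mathrm T}$ that make up $X$, with each factor scaled by $\sqrt n$. By (10), along a further subsequence one factor converges uniformly on $(0,\frac12)$ to a solution of $p(\partial)\varphi=0$. The other factor converges weakly in $L^2$. So $p(\partial_{t_1})p(\partial_{t_2})$ annihilates $y(t_1+t_2)$ on the open square, in the sense of distributions. Hence $p(\partial)^2y=0$ on $(0,1)$. This equation has a solution space of dimension $2d$, which contradicts the existence of $2d+1$ orthonormal limits. ∎

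### C. Completion of the Proof

Let $Y\in\mathbb H$ with $\|Y\|=1$. Let $W_\gamma$ be its orthogonal projection onto $\mathbb W_\gamma$, so that $\|W_\gamma\|_F\le\sqrt{2q}$. Put $W=\sum_\gamma W_\gamma\in\mathbb W$.

The space $\mathcal E_\gamma$ is shift invariant. So the columns of $W_\gamma$ lie in $\mathcal E_\gamma^M$ and its rows lie in $\mathcal E_\gamma^N$. Thus $W=O_MBO_N^{\mathrm T}$, where $O_M,O_N$ are as in (13) and $B$ is block diagonal with $\|B\|\le\sqrt{2q}$. By (13),
$$\|W\|\le C,\qquad\|\Pi_\gamma(W-W_\gamma)\|+\|(W-W_\gamma)\Pi'_\gamma\|\le\varepsilon.$$
Hence $\mathcal P_\gamma(Y-W)$ is within Frobenius distance $\varepsilon$ of $\mathcal P_\gamma Y-W_\gamma$. The latter matrix has Frobenius norm at most $\sqrt{2q}$. It lies in the orthogonal complement of $\mathbb W_\gamma$ in $\mathbb T_\gamma$, which is invariant under $\mathcal B_\gamma$.

Lemma 5 gives $\|\mathcal A^i(Y-W)\|\le C^{i+1}$. Applying Lemma 6 at each of $j$ steps, and then Lemma 7, we obtain
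$$\ell(\mathcal A^j(Y-W))\le\sqrt{2q}\,\mu_0^j+C^{j+1}\varepsilon.$$
Another application of Lemma 5 gives
$$\|\mathcal A^{j+1}Y-W\|\le C\mu_0^j+C^{j+2}\varepsilon.$$
Choose first $j$ and then $\Lambda$, both depending only on $(q,b)$, so that the right side is at most $1/2$.

Let $\operatorname{dist}$ denote spectral distance. Apply this result to each nonzero $Y-W'$ with $W'\in\mathbb W$, after normalization. Since $\mathcal AW'=W'$, every $Y\in\mathbb H$ satisfies
$$\operatorname{dist}(\mathcal A^{j+1}Y,\mathbb W)\le\tfrac12\operatorname{dist}(Y,\mathbb W).$$
The operator $\mathcal A-I$ is bounded by $C$ and vanishes on $\mathbb W$. Therefore
$$\|\mathcal A^{k+1}Y-\mathcal A^kY\|\le C\operatorname{dist}(\mathcal A^kY,\mathbb W)\le C\,2^{-k/(j+1)}\|Y\|.$$
So $\mathcal A^kY$ converges geometrically to an element of $\mathbb W$ of norm at most $C\|Y\|$. This element is $\mathcal QY$, because $\mathcal Q\mathcal A^k=\mathcal Q$. Summing the bounds on $\mathcal A^kY-\mathcal QY=\mathcal A^k(I-\mathcal Q)Y$ proves Proposition 2. ∎
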